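# NON-DISCOUNTED MARKOVIAN REPLACEMENT GAMES

Claude

*Autonomous unpublished manuscript*

## NONTECHNICAL SUMMARY

The owner of a machine pays a cost each day. An opponent, who wants the cost to be high, also acts on the machine. Neither need see its condition, the cost, or what the other has done.

We ask whether there is a number $g$ such that the owner can hold the expected average cost down to about $g$ and the opponent can hold it up to about $g$, each by one rule that serves for all long horizons. Such a number is called a uniform value. In general there is none, even with finitely many states.

We assume bounded costs, finitely many actions, and countably many states and signals. We show that a uniform value exists whenever one player can replace the machine by a new one, whatever the players observe. Both then have optimal rules. The value still exists if replacement is slow or unreliable, within limits which we specify.

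With finitely many states two further results hold. Every game has a uniform value for some law of the initial state, provided that the opponent is told this state. And if one player sees all that the other sees and does, a uniform value can fail to exist only if each player is able to harm himself permanently.

## Introduction

We consider a process with a denumerable state space $I$ and two players, the *owner* and the *opponent*. Their action sets $A$ and $B$ are finite and their sets of signals are denumerable. The initial state and signals $(X_0,Y_0,Z_0)$ have a given law. At time $t=0,1,\ldots$ the owner receives $Y_t$, the opponent receives $Z_t$, and they simultaneously choose actions $a_t$ and $b_t$. Then

(i) the owner pays the opponent $C(X_t,a_t,b_t)$, and

(ii) $(X_{t+1},Y_{t+1},Z_{t+1})$ is drawn from a law $P(\cdot\mid X_t,a_t,b_t)$.

Costs are bounded, and we take $0\le C\le1$. Each player remembers his own actions and signals.

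A pure rule assigns an action to each history of a player. The pure rules form a compact metrizable space, and a *rule* is a probability on this space. By Kuhn's theorem a rule may equally be described by randomizing at each stage. For rules $\sigma$ of the owner and $\tau$ of the opponent let

$$C_n(\sigma,\tau)=E_{\sigma,\tau}\sum_{t=0}^{n-1}C(X_t,a_t,b_t).$$

We shall use the minimax theorem in the following form: a function on a product of two compact convex sets, continuous and affine in each variable, has a saddle point. (See [9] for both theorems.) It applies to $C_n$, and we denote the value by $V_n$.

The two long run guarantees are

$$\bar g=\inf_\sigma\limsup_n\max_\tau\frac{C_n(\sigma,\tau)}n,\qquad \underline g=\sup_\tau\liminf_n\min_\sigma\frac{C_n(\sigma,\tau)}n.$$

Clearly $\underline g\le\liminf V_n/n\le\limsup V_n/n\le\bar g$. If $\underline g=\bar g$, this number is the *uniform value*. A rule is then *optimal* if it attains the outer infimum or supremum, and *$\epsilon$-optimal* if it comes within $\epsilon$. A uniform value is also the limit of the normalized discounted values. Replacing $C$ by $1-C$ exchanges the players, so each result below has a mirror image.

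Ross [17] treated the case of one player who sees the state and has an action leading from every state to the initial one. He proved that an optimal rule exists, that the discount optimal rules are $\epsilon$-optimal, and that the lim sup and lim inf criteria agree. His device of repeating a good finite plan also serves the owner in a game. It does nothing for the opponent, who cannot start again and whose good plans for different horizons may be incompatible.

Mertens and Neyman [8] proved that finite games with observed states and actions have a uniform value. For denumerable $I$ the usual theorems assume recurrence under all pairs of stationary rules [1], [4], or bounds in both directions on differences of discounted values [18].

With imperfect observation a finite game may have no uniform value [2], [19]. Ziliotto [21] showed that even $V_n/n$ may diverge, although both players have the same information. Existence is known when the state is moved only by chance or by a better informed player, under suitable conditions on the signals [2], [6], [11], [12], [14]–[16]. Chatterjee, Lurie, Saona and Ziliotto [3] have recently obtained it for finite games with common information under a Doeblin condition.

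In the first section we prove that a power of replacement held by one player is enough. Both players may affect the transitions, and the signals are arbitrary. The main step is to let the owner choose the horizon in secret. One corollary is that every game with finite $I$ has a uniform value for some initial law, the opponent being told the initial state. This is related to the "easy initial states" of Tijs and Vrieze [20], who assume perfect observation, and to the initial states of maximal growth of Gaubert and Vigeral [5], which concern the $n$-stage values.

The second section treats finite $I$ when one player is better informed than the other. It bounds $\bar g-\underline g$ by the permanent harm that the owner can do to himself.

The third section deals with stationary rules under perfect observation. The fourth gives counterexamples. One of them shows that the opponent's guarantee, which concerns expected averages, need not hold along sample paths.

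## 1. On the existence of a uniform value

For a law $p$ on $I$, let $\Gamma(p)$ be the game in which $X_0$ has law $p$, the opponent is told $X_0$, and the owner has no initial signal. If $p$ is concentrated at a state $0$, this is simply the game started at $0$.

**Def:** A *start* is a joint law $\mu$ of the initial state and a pure rule of the opponent. It lies *over* $p$ if its first marginal is $p$.

A start over $p$ amounts to a rule of the opponent in $\Gamma(p)$, and we write $C_n(\sigma,\mu)$ for the cost. Distances between laws are in total variation. A start over $q$ can be changed into a start over $p$ by keeping the conditional laws given the state. This changes $C_n$ by at most $n\|p-q\|$.

A *procedure* is a rule of the owner together with a stopping time based on his own observations. Its duration may be zero.

**Assumption (R):** There are sets $\mathcal P\subset\mathcal Q$ of laws on $I$, with $\mathcal P$ nonempty, convex and compact, for which the following hold.

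(R1) For each $n\ge1$ there is a *return procedure*. If it is applied after any $n$ stages of play from a start over $\mathcal Q$, its expected duration is at most $r(n)<\infty$ and the law of the state at its end is in $\mathcal Q$. Moreover $r(n)/n\to0$.

(R2) For each $\epsilon>0$ there is an *overhaul procedure*. From any start over $\mathcal Q$, its expected duration is at most $m(\epsilon)<\infty$, and the law of the state at its end is in $\mathcal Q$ and within $\epsilon$ of $\mathcal P$.

Only the law of the state has to be restored. The opponent need not notice the procedures, and he forgets nothing. If $\mathcal Q=\mathcal P$, then (R2) holds even for $\epsilon=0$, with $m(0)=0$.

Let $M$ be the set of starts over $\mathcal P$. It is convex, tight and closed, and hence weakly compact. Put

$$U_n=\min_\sigma\max_{\mu\in M}C_n(\sigma,\mu).$$

We shall need the following way of playing in cycles. Fix accuracies $\epsilon_j$ and rules $\sigma_{j,\ell}$. The owner privately draws independent positive integers $\ell_1,\ell_2,\ldots$, each from a law with finite support. In cycle $j$ he

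(a) overhauls with accuracy $\epsilon_j$,

(b) uses $\sigma_{j,\ell_j}$ for $\ell_j$ stages, as if the game had just begun, and

(c) applies the return procedure for $n=\ell_j$.

**Lemma 1.1:** Assume (R). Let $J$ be the least $j$ with $\ell_1+\cdots+\ell_j\ge N$. Against any start over $\mathcal Q$ the above rule has

$$C_N\le\sum_{j\ge1}P(J\ge j)\,e_j,\tag{1}$$

where

$$e_j=m(\epsilon_j)+\max_{\mu\in M}E\big[C_{\ell_j}(\sigma_{j,\ell_j},\mu)+\epsilon_j\ell_j+r(\ell_j)\big]$$

and the expectation is over $\ell_j$.

Proof: Condition on $\ell_1,\ldots,\ell_{j-1}$. At any stopping time, the opponent's pure rule and his past history determine a pure rule for the remaining stages. Its joint law with the current state is a start. If the owner now begins afresh, the Markov property shows that the remaining play is that of the game from this start.

By (R1), (R2) and induction, the starts at the beginning of phases (a) and (b) of the first $j$ cycles lie over $\mathcal Q$. Let $\mu'$ be the start at the beginning of phase (b) of cycle $j$. It does not depend on $\ell_j$, which has not yet been used. Its first marginal is within $\epsilon_j$ of $\mathcal P$. Hence there is a single $\mu\in M$ such that

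$$C_\ell(\sigma,\mu')\le C_\ell(\sigma,\mu)+\epsilon_j\ell\qquad\text{for all }\ell,\sigma.$$

Each stage of (a) and (c) costs at most 1. Thus the conditional expected cost of cycle $j$ is at most $e_j$.

The first $J$ cycles cover the first $N$ stages, costs are non-negative, and the event $\{J\ge j\}$ is determined by $\ell_1,\ldots,\ell_{j-1}$. This gives (1). QED

**Theorem 1.2:** If Assumption (R) holds, then $g=\lim U_n/n$ exists, and

(i) the owner has a rule with $C_n\le ng+o(n)$, uniformly for all starts over $\mathcal Q$;

(ii) for some $p^*\in\mathcal P$ the game $\Gamma(p^*)$ has uniform value $g$;

(iii) if (R2) holds also for $\epsilon=0$, then $p^*$ can be chosen so that the opponent has a rule $\tau^*$ in $\Gamma(p^*)$ with

$$C_n(\sigma,\tau^*)\ge ng-m(0)-r(n)\qquad\text{for all }n\text{ and all }\sigma.$$

Proof: Let $g=\liminf U_n/n$, and let $\sigma_n$ attain $U_n$. Apply (1) with $\ell_j=n$, $\epsilon_j=\epsilon$ and the rule $\sigma_n$ in every cycle. This gives

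$$\limsup_N\frac{U_N}N\le\frac{U_n+m(\epsilon)+r(n)}n+\epsilon.$$

Let $n\to\infty$ along a sequence attaining the lim inf, and then let $\epsilon\to0$. It follows that $U_n/n\to g$.

(i) Take $\ell_j=j$ and use $\sigma_j$ in cycle $j$. Let $\epsilon_j\to0$ so slowly that $m(\epsilon_j)/j\to0$. Then $e_j=jg+o(j)$ and $1+\cdots+J=N+O(\sqrt N)$, so (i) follows from (1).

(ii) Fix $\epsilon$ and an integer $K$, and consider an auxiliary game. The opponent chooses $\mu\in M$. The owner simultaneously chooses a lottery over pairs $(\ell,\sigma)$ with $1\le\ell\le K$. He pays the expectation of

$$F(\ell,\sigma,\mu)=C_\ell(\sigma,\mu)+m(\epsilon)+r(\ell)-(g-\epsilon)\ell.$$

The minimax theorem applies. We claim that the value is non-negative.

Suppose it is $-\delta<0$. An optimal lottery consists of a law for $\ell$ and a rule for each value of $\ell$. Let the owner use this lottery independently in every cycle, with $\epsilon_j=\epsilon$. Then $e_j=gE\ell_1-\delta$ for all $j$. By Wald's identity,

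$$EJ\cdot E\ell_1=E(\ell_1+\cdots+\ell_J)\le N+K.$$

Also $J\ge N/K$. Therefore (1) gives

$$U_N\le g(N+K)-\delta N/K,$$

which contradicts $U_N/N\to g$. The claim is proved.

Thus the set of $\mu\in M$ with $F(\ell,\sigma,\mu)\ge0$ for all $\ell\le K$ and all $\sigma$ is nonempty. These sets are compact and decrease with $K$. They have a common element $\mu_\epsilon$, which satisfies

$$C_n(\sigma,\mu_\epsilon)\ge n(g-\epsilon)-m(\epsilon)-r(n)\qquad\text{for all }n,\sigma.\tag{2}$$

Let $\mu_\epsilon$ lie over $p_\epsilon$, and let $p^*$ be a limit point of $p_\epsilon$ as $\epsilon\to0$. Changing the first marginal to $p^*$ shows that $\underline g\ge g-\epsilon-\|p_\epsilon-p^*\|$ in $\Gamma(p^*)$. Hence $\underline g\ge g$, while $\bar g\le g$ by (i).

(iii) The proof of (2) now applies with $\epsilon=0$. Take $p^*=p_0$. QED

Remark: In part (ii) the accuracy of the overhaul must not depend on $\ell_j$. Otherwise the opponent might infer the horizon by watching the overhaul.

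**Corollary 1.3:** Suppose that $X_0=0$ and that the owner has an action which sends every state to $0$, whatever the opponent does. Then, for arbitrary signals, the game has a uniform value $g$ and both players have optimal rules. The opponent has one for which $C_n\ge ng-1$ for all $n$ and against every rule.

Proof: Let $\mathcal P=\mathcal Q$ consist of the point mass at $0$, and take $r(n)=1$. QED

The first transition from $0$ may draw a new machine at random and send each player a private signal about it. Thus the corollary covers a restart from any initial distribution of state and information.

The next result allows unreliable repairs. It also allows a hidden parameter which is never redrawn.

**Corollary 1.4:** Let the state be a pair $(\theta,x)$, where $\theta$ never changes. Initially $x=0$, and $\theta$ has law $\pi$ and is told to the opponent only. Suppose that for each $\epsilon>0$ the owner has a procedure which, from every state and against every rule, has expected duration at most $m(\epsilon)<\infty$ and ends with $x=0$ with probability at least $1-\epsilon$. Then, for arbitrary signals, the game has a uniform value and the owner has an optimal rule. If $\epsilon=0$ is possible, so has the opponent.

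Proof: Let $\mathcal Q$ be the set of all laws under which $\theta$ has law $\pi$, and let $\mathcal P$ consist of the initial law. Play never leaves $\mathcal Q$, so (R1) holds with $r(n)=0$. The given procedures satisfy (R2). QED

For example, consider a finite stochastic game with incomplete information on one side, in which $x$ is observed and, for each $\theta$, every pair of stationary rules gives an irreducible chain. The owner has only to wait for $x=0$. The uniform value therefore exists, although both players move the state and the transitions may depend on $\theta$. Sorin's example [19] shows that some condition of this kind is needed.

**Corollary 1.5:** If $I$ is finite, then for arbitrary transitions and signals there is a law $p^*$ such that $\Gamma(p^*)$ has a uniform value $g$ and both players have optimal rules. The opponent can ensure $C_n\ge ng$ for every $n$.

Proof: Let $\mathcal P=\mathcal Q$ be the set of all laws on $I$, and take $r(n)=0$. QED

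Remark: Suppose that the state is an uncontrolled Markov chain with stationary law $p$. Then (R) holds with $\mathcal P=\mathcal Q=\{p\}$ and $r(n)=0$. For finite $I$ the resulting existence theorem is known [2], [11], [12]. Here it matters that the opponent is told $X_0$. A game with a constant state and incomplete information on both sides may have no uniform value [2].

## 2. Games without irreparable mistakes

Replacement lets the owner undo whatever he has done. We now show that, for an important class of games, the absence of lasting damage is itself sufficient.

**Def:** Information is *nested* if one of the players sees, besides his own signals, all actions and signals of the other. Either player may be the informed one.

**Def:** An *opening* $\omega$ is a time $s\ge0$ together with a rule of the owner for the first $s$ stages. In the game $\Gamma^\omega$ the owner must follow this rule before time $s$ and is free afterwards. The opponent is free throughout. Costs are counted from time $s$.

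Quantities for $\Gamma^\omega$ carry the superscript $\omega$. The opening with $s=0$ gives the original game. Put

$$\bar V_n=\sup_\omega V_n^\omega,\qquad D=\sup_\omega\underline g^\omega-\underline g\ \ge0.$$

Thus $D$ is the most that the owner can add to the opponent's long run guarantee by playing badly for a finite time.

**Theorem 2.1:** Let $I$ be finite and let information be nested. Then $g^*=\lim\bar V_n/n$ exists, and

(i) in every $\Gamma^\omega$ the owner has a rule with $C_n^\omega\le ng^*+o(n)$, uniformly in $\tau$;

(ii) $\sup_\omega\underline g^\omega=g^*$.

Consequently $\bar g-\underline g\le D$. If $D=0$, the game has a uniform value and the owner has an optimal rule.

The quantity $g^*$ is modeled on a formula of Renault [13], [14], who also compares an average with the least of the initial averages. In his games the uninformed player affects neither the state nor his own signals. Here that restriction is absent.

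We shall need a form of the compactness of second order beliefs, for which see [6] and [7]. We include a proof.

Let $u$ be a law of the initial state and signals. For a rule $\tau$ of the opponent in the game started from $u$, put $L_n(u,\tau)=\min_\sigma C_n(\sigma,\tau)$. Call $u$ and $u'$ *$\epsilon$-close* if, for every rule of the opponent in either game, he has a rule in the other whose $L_n$ is smaller by at most $n\epsilon$, for all $n$. Laws at distance at most $\epsilon$ are $\epsilon$-close, and the errors add along a chain of laws.

**Lemma 2.2:** Let $I$ be finite and $\epsilon>0$. There is a finite set of initial laws such that every $u$ in which one signal determines the other is $\epsilon$-close to a member of the set.

Proof: Put $\eta=\epsilon/3$. Choose a finite $\eta$-dense set $S_1$ of laws on $I$. Choose likewise a finite $\eta$-dense set $S_2$ of laws on $S_1$, and a finite $\eta$-dense set $S_3$ of laws on $S_2$.

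Let $X$ be the state, $H$ the signal of the informed player, and $G$ the other signal, which is a function of $H$. Let $H'\in S_1$ be a nearest point to the law of $X$ given $H$. Let $G'\in S_2$ be a nearest point to the law of $H'$ given $G$.

We can generate $u$ by drawing successively $G$, then $H'$ given $G$, then $H$ given $(G,H')$, and finally $X$ given $H$. Change the second step by drawing $H'$ from the law $G'$. Change the fourth by drawing $X$ from the law $H'$. If a pair $(G,H')$ had probability zero before, let $H$ be a new symbol standing for that pair. The resulting law $u_1$ is within $2\eta$ of $u$.

Obtain $u_2$ from $u_1$ by giving the informed player only $(G',H')$ and the other player only $G'$. Call these the coarse signals. Under $u_1$, the law of $X$ given all signals depends only on $H'$, and the law of $(H',X)$ given $G$ depends only on $G'$. Hence, given a player's coarse signal, his full signal is independent of the pair formed by the state and the other coarse signal. Either player can therefore simulate his full signal privately when the other uses only a coarse one.

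It follows that $u_1$ and $u_2$ are $0$-close. Indeed, the opponent can use in $u_2$ any rule for $u_1$ by simulating his signal. If instead he uses in $u_1$ a rule for $u_2$, then every reply of the owner can be simulated in $u_2$.

Finally, $u_2$ is determined by the law of $G'$. Rounding this law to $S_3$ moves $u_2$ by at most $\eta$ and leaves finitely many possibilities. QED

Proof of Theorem 2.1: An opening followed by $n$ stages of any rule is again an opening. Hence $V^\omega_{n+k}\le V_n^\omega+\bar V_k$. Thus $\bar V_n$ is subadditive and $\bar V_n/n$ converges.

(i) Let the owner play in blocks of lengths $1,2,3,\ldots$. In each block he uses a rule which is optimal for that length after the opening formed by all his earlier play. The block of length $n$ costs at most $\bar V_n$, whatever the opponent does. This proves (i).

(ii) By (i), $\underline g^\omega\le g^*$ for all $\omega$. We claim that for each $K$ there are an opening $\omega_K$ and a rule $\tau_K$ such that

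$$C_\ell^{\omega_K}(\sigma,\tau_K)\ge\ell g^*-1\qquad\text{for all }\ell\le K\text{ and all }\sigma.\tag{3}$$

Suppose this fails for some $K$. By the minimax theorem, for every $\omega$ the owner has a law for $\ell\le K$ and rules $\sigma_\ell$ such that

$$E\big[C_\ell^\omega(\sigma_\ell,\tau)-\ell g^*\big]\le-1\qquad\text{for all }\tau.$$

After any opening, let him draw $\ell_1$ from the corresponding law and use $\sigma_{\ell_1}$ for $\ell_1$ stages. For each value of $\ell_1$ this produces a new opening. He draws $\ell_2$ from the law belonging to that opening, and continues in this way.

Given $\ell_1,\ldots,\ell_{j-1}$, the cost of block $j$ less $g^*\ell_j$ has expectation at most $-1$. Sum up to the index $J$ of Lemma 1.1. Since the first opening was arbitrary, we obtain

$$\bar V_N\le g^*(N+K)-N/K.$$

This contradicts the definition of $g^*$, and (3) is proved.

Describe $\tau_K$ by randomization at each stage. Let $u_K$ be the joint law of the state and the two players' histories at the end of $\omega_K$, when the opponent uses $\tau_K$. One history determines the other. By (3), in the game started from $u_K$ the opponent has a rule with $L_\ell\ge\ell g^*-1$ for $\ell\le K$.

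Fix $\epsilon>0$. By Lemma 2.2, infinitely many $u_K$ are $\epsilon$-close to one law $u$. Hence, for every $K$, the set of rules $\tau$ with

$$L_\ell(u,\tau)\ge\ell(g^*-\epsilon)-1\qquad\text{for all }\ell\le K$$

is nonempty. These sets are compact and decreasing, so one rule belongs to all of them.

Transfer this rule back to a fixed $u_K$ which is $\epsilon$-close to $u$. Let the opponent use $\tau_K$ during the opening $\omega_K$ and the transferred rule afterwards. This shows that $\underline g^{\omega_K}\ge g^*-2\epsilon$, and proves (ii).

Applying (i) with $s=0$ now gives $\bar g\le g^*=\underline g+D$, and an optimal rule for the owner when $D=0$. QED

Note that in any such game some opening makes $\bar g^\omega-\underline g^\omega$ as small as we please. The following conditions for $D=0$ involve only the transitions.

**Corollary 2.3:** Let $I$ be finite. The game has a uniform value in each of the following cases.

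(i) The opponent sees the owner's actions and signals, and can overrule him. That is, for each $(a,b)$ he has an action $b^*$ such that $P(\cdot\mid i,a',b^*)=P(\cdot\mid i,a,b)$ for all $i$ and $a'$. The cost under $b^*$ is arbitrary.

(ii) All actions and signals are public, there is no initial signal, and the owner can restore the prior. That is, let $p_t$ be the law of $X_t$ given the history. For each time $s$ and each $\epsilon>0$ he has a procedure of bounded duration, beginning at $s$, whose end $\nu$ satisfies $E\|p_\nu-p_0\|\le\epsilon$ after any earlier play and against any rule. The bound on the duration may depend in any way on $s$ and $\epsilon$.

Proof: Fix an opening $\omega$ of length $s$ and a rule $\tau$ in $\Gamma^\omega$, described by randomization at each stage.

(i) In the original game the opponent draws fictitious actions of the owner according to $\omega$. He answers them by $\tau$ and imposes the resulting pairs, ignoring the real actions. From time $s$ on he continues with $\tau$. The owner's first $s$ real actions affect neither the states nor the signals. They are a private randomization based on his signals, which he could also perform in $\Gamma^\omega$. Hence $\underline g\ge\underline g^\omega$.

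(ii) Let the owner follow $\omega$ and then apply the procedure, whose duration is at most $d$, say. The joint law of $X_\nu$ and the public history is within $\epsilon$ of the product of $p_0$ and the law of that history. Let $\tau'$ draw such a history at random and continue as $\tau$ would. Then, for every $\sigma$,

$$C_n(\sigma,\tau')\ge\min_{\sigma'}C_n^\omega(\sigma',\tau)-d-n\epsilon.$$

Hence $\underline g\ge\underline g^\omega-\epsilon$.

In both cases $D=0$. QED

If the owner's action affects only the cost, we may take $b^*=b$ in (i). This recovers the existence of the uniform value in [12] and [15]. In general, however, overruling may be so unprofitable that the owner moves the state at almost every stage.

## 3. On stationary rules

In this section both players observe the states and actions, and $X_0=0$.

We shall need Shapley's theorem, whose proof by contraction holds for denumerable $I$ (see [9]). For $0<\beta<1$ the $\beta$-discounted game has a value $W_\beta(i)$, and there are stationary rules $\sigma_\beta$ and $\tau_\beta$ with the following property. The conditional expectation of

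$$C(X_t,a_t,b_t)+\beta W_\beta(X_{t+1})$$

given the past is at most $W_\beta(X_t)$ if the owner uses $\sigma_\beta$. It is at least $W_\beta(X_t)$ if the opponent uses $\tau_\beta$.

Put $g_\beta=(1-\beta)W_\beta(0)$. Stationary rules form a compact set under convergence at each state, and $C_n$ is continuous for this convergence.

The hypothesis of the next theorem is the one-sided condition of [17, Theorem 3.1]. The argument for part (i) is Ross's.

**Theorem 3.1:** Suppose that for some sequence $\beta_k\to1$ and some $N<\infty$,

$$W_{\beta_k}(j)-W_{\beta_k}(0)\le N\qquad\text{for all }j,k.$$

Then the game has uniform value $g=\lim g_{\beta_k}$, and

(i) for each $\epsilon>0$, $\sigma_{\beta_k}$ is $\epsilon$-optimal for all large $k$;

(ii) every limit point $\tau^*$ of $\tau_{\beta_k}$ is optimal, and $C_n(\sigma,\tau^*)\ge ng-N$ for all $n,\sigma$.

Proof: Let $\beta=\beta_k$. Summing the inequalities for $\sigma_\beta$ gives, for every $\tau$,

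$$C_n(\sigma_\beta,\tau)\le W_\beta(0)+(1-\beta)\sum_{t=1}^nEW_\beta(X_t)\le W_\beta(0)+n\big(g_\beta+(1-\beta)N\big).\tag{4}$$

Iterating the inequalities for $\tau_\beta$ gives $W_\beta(0)\le C_n(\sigma,\tau_\beta)+\beta^nEW_\beta(X_n)$. That is,

$$C_n(\sigma,\tau_\beta)\ge(1+\beta+\cdots+\beta^{n-1})g_\beta-\beta^nE\big[W_\beta(X_n)-W_\beta(0)\big].\tag{5}$$

Along any subsequence for which $\tau_{\beta_k}\to\tau^*$ and $g_{\beta_k}\to\gamma$, we obtain from (5) that $C_n(\sigma,\tau^*)\ge n\gamma-N$. Hence $\underline g\ge\limsup g_{\beta_k}$. By (4), $\bar g\le\liminf g_{\beta_k}$. These four numbers are therefore equal, and (i) and (ii) follow. QED

A replacement action gives the hypothesis with $N=1$. Thus the player who *cannot* replace always has a stationary optimal rule.

The player who can replace may have none. Add a replacement action to Example 5.1 of [17], with costs still depending only on the state. This action only shortens cycles, so every stationary rule still costs more than $1/3$, whereas $g\le1/3$.

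**Theorem 3.2:** Suppose that there are a function $h\ge0$ on $I$ and a stationary rule of the owner under which

$$E[h(X_{t+1})\mid X_t=i]\le h(i)-1$$

for every $i\ne0$ and every action of the opponent. Suppose also that $r(n)=\sup_{\sigma,\tau}Eh(X_n)$ is finite and $r(n)/n\to0$. Then the game has a uniform value, the owner has an optimal rule, and the opponent has a stationary optimal rule.

Proof: By optional stopping, the given rule reaches $0$ from $i$ in expected time at most $h(i)$. Hence (R) holds with $\mathcal P=\mathcal Q$ consisting of the point mass at $0$. Theorem 1.2 gives the value $g$ and the owner's rule. In particular $g_\beta\to g$.

The same bound shows that $W_\beta(i)\le h(i)+W_\beta(0)$. By (5), every limit point of $\tau_\beta$ as $\beta\to1$ has $C_n\ge ng-r(n)$. QED

Only one rule of one player is required to force a return. Other pairs of rules may, for instance, produce a null recurrent random walk.

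## 4. Counterexamples

**Example 4.1:** The condition $r(n)/n\to0$ cannot be replaced by $r(n)\le\alpha n+1$ for any $\alpha>0$, even if the opponent has no choices.

Let $n_0=0$ and $n_k=k!$ for $k\ge1$. From state $i=0,1,\ldots$ the owner may move to $i+1$. This is free if $n_k+n_{k-1}\le i<2n_k$ for some $k\ge1$, and costs 1 otherwise. From $i\ge1$ he may instead return to $0$ along a path of $\lceil\alpha i\rceil$ stages, each costing 1.

Of the first $n$ forward moves at most half are free, and exactly half when $n=2n_k$. Thus $V_{2n_k}/(2n_k)\le1/2$.

Now take the horizon $n_k$. In each completed cycle the fraction of free stages is at most $1/(2+2\alpha)$. The uncompleted cycle has at most $n_{k-1}$ free stages. Therefore

$$\frac{V_{n_k}}{n_k}\ge1-\frac1{2+2\alpha}-\frac1k,$$

and $V_n/n$ does not converge.

**Example 4.2:** Theorem 2.1 fails for denumerable $I$, and the constant $N$ of Theorem 3.1 cannot be replaced by $o(1/(1-\beta))$. The example is of a familiar type; compare [10].

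The owner has no choices and the state is observed. From state $i=0,1,\ldots$ the opponent may move to $i+1$ at cost 0. He may instead enter a path of $i^2$ stages of cost 1, which ends in an absorbing state of cost 0.

The total cost is finite on every sample path. Hence $\underline g^\omega=0$ for all $\omega$, and $D=0$. But entering the path at $i=\lceil\sqrt n\rceil$ shows that $V_n/n\to1$, so there is no uniform value.

Entering at $i=\lceil(1-\beta)^{-2/3}\rceil$ shows that $g_\beta\to1$. Since $W_\beta\le1/(1-\beta)$, it follows that $\sup_jW_\beta(j)-W_\beta(0)=o(1/(1-\beta))$.

**Example 4.3:** In Corollary 1.3 the opponent need not be able to ensure that the lim inf of the realized average cost is near $g$.

The opponent has no choices and the state is observed. At cost 1 the owner may replace, or move from $i$ to $i+1$, or, if $i\ge1$, gamble. A gamble at $i$ leads with probability $1/i$ to a path of $i^2$ free stages ending at $0$. Otherwise it leads directly to $0$.

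A gamble at $i$ yields on average at most $i$ free stages, and it is preceded in its cycle by $i$ stages of cost 1. Thus $V_n\ge n/2$ and $g\ge1/2$.

Now let the owner play in series. If series $k$ begins at time $t$, he chooses a positive multiple $i$ of $k$ with $i\ge kt$. He climbs to $i$ and gambles, repeating this up to $i/k$ times and stopping at the first success. Given the past, the series succeeds with probability at least $1-e^{-1/k}$. These numbers have infinite sum, so with probability one infinitely many series succeed.

At the end of a successful series the realized average cost is at most

$$\frac{t+(i/k)(i+1)}{i^2}\le\frac3k.$$

Its lim inf is therefore 0 with probability one.

We have not determined whether nested information is necessary in Theorem 2.1. The proof uses it only through Lemma 2.2, but the corresponding compactness is known to fail for general information [7].

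## REFERENCES

[1] Altman, E., Hordijk, A. and Spieksma, F. M. (1997), Contraction conditions for average and α-discount optimality in countable state Markov games with unbounded rewards, Mathematics of Operations Research, 22, 588–618.

[2] Aumann, R. J. and Maschler, M. (1995), Repeated Games with Incomplete Information, MIT Press.

[3] Chatterjee, K., Lurie, D., Saona, R. and Ziliotto, B. (2026), Approximating the uniform value in hidden stochastic games with Doeblin condition, arXiv:2602.06480.

[4] Federgruen, A. (1978), On N-person stochastic games with denumerable state space, Advances in Applied Probability, 10, 452–471.

[5] Gaubert, S. and Vigeral, G. (2012), A maximin characterisation of the escape rate of non-expansive mappings in metrically convex spaces, Mathematical Proceedings of the Cambridge Philosophical Society, 152, 341–363.

[6] Gensbittel, F., Oliu-Barton, M. and Venel, X. (2014), Existence of the uniform value in zero-sum repeated games with a more informed controller, Journal of Dynamics and Games, 1, 411–445.

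[7] Gensbittel, F., Pęski, M. and Renault, J. (2022), Value-based distance between information structures, Theoretical Economics, 17, 1225–1267.

[8] Mertens, J.-F. and Neyman, A. (1981), Stochastic games, International Journal of Game Theory, 10, 53–66.

[9] Mertens, J.-F., Sorin, S. and Zamir, S. (2015), Repeated Games, Cambridge University Press.

[10] Monderer, D. and Sorin, S. (1993), Asymptotic properties in dynamic programming, International Journal of Game Theory, 22, 1–11.

[11] Neyman, A. (2008), Existence of optimal strategies in Markov games with incomplete information, International Journal of Game Theory, 37, 581–596.

[12] Renault, J. (2006), The value of Markov chain games with lack of information on one side, Mathematics of Operations Research, 31, 490–512.

[13] Renault, J. (2011), Uniform value in dynamic programming, Journal of the European Mathematical Society, 13, 309–330.

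[14] Renault, J. (2012), The value of repeated games with an informed controller, Mathematics of Operations Research, 37, 154–179.

[15] Rosenberg, D., Solan, E. and Vieille, N. (2002), Blackwell optimality in Markov decision processes with partial observation, Annals of Statistics, 30, 1178–1193.

[16] Rosenberg, D., Solan, E. and Vieille, N. (2004), Stochastic games with a single controller and incomplete information, SIAM Journal on Control and Optimization, 43, 86–110.

[17] Ross, S. M. (1967), Non-discounted denumerable Markovian decision models, Technical Report No. 94, Department of Statistics, Stanford University.

[18] Sennott, L. I. (1994), Zero-sum stochastic games with unbounded costs: discounted and average cost cases, Zeitschrift für Operations Research, 39, 209–225.

[19] Sorin, S. (1984), "Big Match" with lack of information on one side (I), International Journal of Game Theory, 13, 201–255.

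[20] Tijs, S. H. and Vrieze, O. J. (1986), On the existence of easy initial states for undiscounted stochastic games, Mathematics of Operations Research, 11, 506–513.

[21] Ziliotto, B. (2016), Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim vₙ, Annals of Probability, 44, 1107–1133.
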